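# How Much Damage Can Faulty Neurons Do? A Tight Bound for Every Set of Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—** El Mhamdi and Guerraoui bounded the output error of a neural network with $f_l$ crashed or Byzantine neurons in each layer $l$ by a quantity called the *Forward Error Propagation* ($Fep$). This bound sees only the largest weight of each layer, and the true worst-case error can be an arbitrarily small fraction of it. Bounds based on matrix norms have the same defect.

We replace $Fep$ by a bound that is tight for every set of weights, up to any prescribed fraction of $Fep$. For each $\delta>0$, we compute a number $Fep_\delta\le Fep$ that bounds the error on all inputs and all failure configurations. It is attained within $\delta\cdot Fep$ by a network with the same weights and suitable biases. For a given input, the corresponding bound is attained within $\delta\cdot Fep$ by the network itself, and we find failures that achieve this.

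For each fixed $\delta$, the computation is deterministic and polynomial in the size $n$ of the network, with no restriction on depth, width or weights. When at most half of each layer fails, it takes time $n^{O(1/\delta^2)}$. We prove that this exponent has the optimal order under the Gap Exponential Time Hypothesis, already for two layers. We also obtain a similar refinement of spectral bounds, and give two applications to deciding whether a network tolerates its failures.

## I. Introduction

When a neural network is built in hardware, each neuron is a component that may stop or misbehave. If retraining is excluded, the designer needs to know beforehand how far such failures can move the output. Testing does not answer this question, because the number of failure configurations grows exponentially with the number of faults.

El Mhamdi and Guerraoui [1] gave an answer that needs no testing. Their main result (Theorems 2 and 3 of [1]) bounds the error by an explicit quantity, $Fep$. A network of accuracy $\epsilon'$ therefore keeps accuracy $\epsilon$ whenever $Fep\le\epsilon-\epsilon'$. However, $Fep$ assumes that all weights are maximal, that errors never cancel and that neurons never saturate. When the condition fails, one learns nothing about the network at hand.

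Later work went in several directions. Average and random crashes are studied in [2], [3], and [3] shows that the moments of the error are NP-hard to evaluate. Coding schemes obtain robustness by changing the network [4], [5]. For a fixed network, the propagation of an error can be bounded by products of spectral norms [6], [3], by optimizing over the slopes of the activations [7], or by convex relaxations [8], [9]. Recent work verifies tolerance to bit flips by splitting over fault locations [10], and proves hardness results for faults in the weights [11]. To our knowledge, none of these methods approximates the worst-case effect of neuron failures to arbitrary accuracy, on the scale of $Fep$, in polynomial time.

We ask how much of the overestimate in $Fep$ is the price of avoiding exhaustive search. Let $Err$ be the best bound that is valid for all inputs and, like $Fep$, does not look at the biases. Our main result (Theorem 2) computes in polynomial time, for every fixed $\delta>0$, a number such that
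$$Err\;\le\; Fep_\delta\;\le\;\min\{Fep,\;Err+\delta\, Fep\}.$$
The same holds for the exact worst-case error on a given input. Theorem 3 replaces $Fep$ by a spectral bound, at a cost governed by the number of large singular values. Theorem 4 is a conditional lower bound, which matches our running time when at most half of each layer fails. It also implies that any method running in a fixed polynomial time errs by a constant fraction of $Fep$ on some networks.

We use three known tools: Maurey's lemma [12], whose use for enumeration follows Barman [13]; enumeration in a low-rank approximation [14], [15]; and pipage rounding [16]. Applied separately to each layer, they would lose accuracy at every layer, and the depth would enter the exponent of the running time. Our main technical step (Lemma 3) shows that these losses can be prevented from accumulating, even though the adversary removes neurons along the way. Low rank was used earlier to remove the depth from generalization bounds [17], by a different argument.

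Section II gives the model. Section III treats the failures of one layer. Section IV treats multilayer networks and proves the upper and lower bounds. Section V contains the applications, and Section VI discusses what remains open.

## II. Model

### A. The Network

**Neural computation.** The network has $L$ layers, and layer $l$ has $N_l$ neurons. We set $N_0=d$ and $N_{L+1}=1$. On input $X\in[0,1]^d$ it computes
$$y_0=X,\qquad s_l=W_{l-1}y_{l-1}+\mathrm{bias}_l,\qquad y_l=\varphi(s_l),\qquad F_{neu}(X)=W_Ly_L .$$
We call $s_l$ the vector of *nominal sums* of layer $l$. The largest absolute value of an entry of $W_l$ is $w_l$, written $w_m^{(l+1)}$ in [1].¹ We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B^j$ for column $j$ of a matrix $B$.

**Activation function.** The function $\varphi$ is increasing and $K$-Lipschitz, with limits $\varphi(-\infty)=0$ and $\varphi(+\infty)=1$. For $t\ge0$ let
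$$\omega(t)=\sup_s\big(\varphi(s+t)-\varphi(s)\big)\le\min\{Kt,1\}.$$
For the sigmoid, $K=1/4$ and $\omega(t)=\tanh(t/4)$.

**Running times.** All data are rational, and $n$ is their total bit length. We assume that $\varphi$ and $\omega$ can be evaluated in time polynomial in the length of the argument and the number of bits requested. The sigmoid satisfies this assumption.

¹ We keep biases separate from weights. Counting them as weights, as [1] does, can only increase $Fep$.

### B. Failures and Robustness

**Definition 1.** *(Failures) Fix a compact interval $V$ containing $0$, and integers $0\le f_l<N_l$. A failure configuration chooses a set $S_l$ of $f_l$ neurons in each layer, and a value $v_{lj}\in V$ that neuron $j\in S_l$ broadcasts in place of its output. The resulting network computes $F_{fail}$.*

Let $H_l=N_l-f_l$ be the number of correct neurons in layer $l$, and let
$$C=\max\{|v-y|: v\in V,\ y\in[0,1]\}\ge1.$$
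Crashes correspond to $V=\{0\}$, and Byzantine neurons of capacity $C$ to $V=[0,C]$.² The bound of [1] is
$$Fep=C\sum_{l=1}^L f_l\,w_l\prod_{i=l+1}^L K H_i\,w_i .$$
We assume that all $w_l$ are positive and that $Fep>0$. Indeed, layers preceding a zero matrix can be discarded, and without faults there is no error.

Let $t_l$ be the change that the failures cause in the sums of layer $l$. Then
$$t_1=0,\qquad t_{l+1}=W_l\big(b_l+c_l(t_l)\big),\qquad t_{L+1}=F_{fail}(X)-F_{neu}(X). \tag{1}$$
Here $b_l$ is supported on $S_l$, the vector $c_l(t)$ is supported on the complement of $S_l$, and on these supports
$$b_{lj}=v_{lj}-\varphi(s_{lj}),\qquad c_{lj}(t)=\varphi(s_{lj}+t_j)-\varphi(s_{lj}).$$

**Definition 2.** *(Worst-case error) $Err(X)$ is the maximum of $|t_{L+1}|$ over all failure configurations, for the nominal sums produced by $X$. $Err$ is the same maximum when the nominal sums also range freely over $[-\infty,+\infty]$.*

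Biases can be chosen layer by layer to produce any finite nominal sums. By continuity, $Err$ is therefore the supremum of $Err(X)$ over all inputs and all biases.

We treat both quantities together, writing $\mathcal E$ for either one. An *attack* is a choice of everything over which $\mathcal E$ is maximized, and a *move* is the part of an attack that concerns one layer. Given $t$, a move chooses $S_l$ and then, independently for each neuron, a value $c_{lj}\in I_j$ or $b_{lj}\in J_j$. The intervals $I_j\subseteq[-1,1]$ and $J_j\subseteq[-C,C]$ are as follows.

- For $Err(X)$, the interval $I_j$ is a single point and $J_j=V-\varphi(s_{lj})$.
- For $Err$, the interval $I_j$ has endpoints $0$ and $\mathrm{sign}(t_j)\,\omega(|t_j|)$, and $J_j=V-[0,1]$.

² The constant in $Fep$ must bound the deviation from the nominal value. For signed values $V=[-C_0,C_0]$, it is thus $C_0+1$.

### C. Over-Provisioning

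Suppose that $|F-F_{neu}|\le\epsilon'$ on $[0,1]^d$ for a real-valued target $F$, and that accuracy $\epsilon\ge\epsilon'$ is required. The network *tolerates* the distribution $(f_l)$ if $|F-F_{fail}|\le\epsilon$ for all inputs and all failure configurations.

By the triangle inequality, $Err\le\epsilon-\epsilon'$ is sufficient. No weaker condition on the weights alone is sufficient: if $Err>\epsilon-\epsilon'$, tolerance fails for some biases and one of the targets $F_{neu}\pm\epsilon'$.

## III. A Single Layer

We begin with two facts about the effect of one layer on the next. The first lets us test whether the adversary can produce approximately a prescribed effect. Each neuron contributes a point of one segment if it is correct, and a point of another segment if it is faulty.

**Lemma 1.** *Let $U_j,U'_j$ ($1\le j\le N$) be line segments in the Euclidean ball of radius $R$ around $0$. Let $\mathcal T$ be the set of sums $\sum_{j\notin S}p_j+\sum_{j\in S}q_j$ with $|S|=f$, $p_j\in U_j$ and $q_j\in U_j'$. Given $z$, one can find such a sum, together with $S$ and its terms, at distance at most $\mathrm{dist}(z,\mathcal T)+\eta$ from $z$. Up to polynomial factors, this takes time:*

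*(a) $N^k$, if $\eta=3fR/\sqrt k$ for an integer $k\ge1$;*

*(b) $(2N(1+R/\eta))^{O(r+1)}$, for any $\eta>0$, if the segments span a subspace of dimension $r$.*

*Proof:* **(a)** For fixed $S$, minimizing the distance is a convex quadratic program, solvable in polynomial time [18]. If $f\le k$, try all $S$.

If $f>k$, minimize the distance from $z$ to
$$\pi(\sigma)=\sum_j\big((1-\sigma_j)p_j+\sigma_jq_j\big)$$
over $p_j\in U_j$, $q_j\in U'_j$ and $\sigma\in[0,1]^N$ with $\sum_j\sigma_j=f$. This is a convex quadratic program whose variables are the coefficients of the endpoints of the segments. Fix an optimum $(p,q,\sigma^0)$ and put
$$\Theta(\sigma)=\|\pi(\sigma)-\pi(\sigma^0)\|^2-8R^2\|\sigma\|^2 .$$
Start from $\sigma^0$. If $\sigma$ is not integral, it has two fractional coordinates. Along the line that increases one and decreases the other at unit speed, the quadratic coefficient of $\Theta$ is at most $(4R)^2-16R^2=0$. By concavity, we can move in one of the two directions until a coordinate becomes integral, ending at a point where $\Theta$ is no larger.

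After at most $N$ steps, $\sigma$ is the indicator of a set of size $f$ and $\Theta(\sigma)\le\Theta(\sigma^0)\le0$. Hence $\|\pi(\sigma)-\pi(\sigma^0)\|\le R\sqrt{8f}\le3fR/\sqrt k$.

**(b)** Note that $r\le 2N$. Replace each segment by an evenly spaced $\eta/(4N)$-dense subset. Round these points to a cubic lattice of covering radius $\eta/(4N)$ in the subspace. List all sums of rounded points by dynamic programming over $j$, recording the partial sum, the number of faults used and one witness. The number of states is within the stated bound.

Every point of $\mathcal T$ is within $\eta/2$ of a listed sum, and every listed sum is within $\eta/4$ of its witness. Return the witness of the listed sum closest to $z$. ∎

The second fact limits the number of effects that need to be tested.

**Lemma 2** (Maurey [12]). *If the columns of $B$ have norm at most $\kappa$ and $\|y\|_1\le Y$, then $By$ is within $Y\kappa/\sqrt k$ of an average of $k$ elements of $\{0,\pm YB^1,\dots,\pm YB^N\}$, with repetition allowed.*

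*Proof:* $By$ is the mean of a distribution on this set. The average of $k$ independent samples has expected squared distance at most $Y^2\kappa^2/k$ from the mean. ∎

## IV. Multilayer Networks

### A. Forward Error Propagation with Saturation

We first determine what can be achieved from the widths and the largest weights alone. The saturating effect of the sigmoid was observed experimentally in [2]. The following elementary statement accounts for it exactly.

**Theorem 1.** *Let $u_1=0$ and $u_{l+1}=w_l\big(f_lC+H_l\,\omega(u_l)\big)$. Then $Err\le u_{L+1}\le Fep$. The first inequality is an equality when all entries of $W_l$ equal $w_l$, for every $l$.*

*Proof:* **Upper bound.** Induction on (1) gives $\|t_l\|_\infty\le u_l$. Replacing $\omega(u)$ by $Ku$ in the recursion gives $Fep$.

**Tightness.** Choose $v\in V$ and $s\in\{\pm\infty\}$ with $v-\varphi(s)=\sigma C$, where $\sigma=\pm1$, and use them at every faulty neuron. If all coordinates of $t_l$ equal $\sigma u_l$, each correct neuron can be given the deviation $\sigma\omega(u_l)$. Then all coordinates of $t_{l+1}$ equal $\sigma u_{l+1}$. ∎

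For the sigmoid, $\omega(u)<Ku$ when $u>0$. So $u_{L+1}<Fep$ as soon as a fault occurs before the last layer, and the tightness asserted in [1] does not hold exactly in that case.

To go further, one must use more than the norms of the layers. Take an even width $N$, with faults in the first layer only. In $W_1,\dots,W_{L-1}$, let half of the rows be constantly $w$ and half constantly $-w$, and let $W_L$ be constantly $w$. The absolute values and the singular values are those of the network with all weights equal to $w$. Yet only half of each layer $2,\dots,L$ can push in a given direction, so $Err\le2^{1-L}Fep$.

### B. Compressed Error Propagation

We now show that (1) can be followed in a space of small dimension, with a loss that does not grow with the depth. The argument applies to $Fep$ and to the following spectral bound. Given numbers $M_l\ge\|W_l\|$, let
$$Sep=C\sum_{l=1}^L\nu_l\prod_{i=l+1}^LKM_i,\qquad \nu_l=\min\Big\{f_l\max_j\|W_l^j\|,\ \sqrt{f_l}\,M_l\Big\}.$$
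Keeping only the second term of each minimum gives the usual bound by products of spectral norms.

**Scales.** We use one of the two rows below, with $\Gamma_{L+1}=1$ and $\Gamma_l=\theta_lKM_l\Gamma_{l+1}$.

| Scale | $M_l$ | $\theta_l$ | $a_l$ | $\Phi=\sum_l a_l$ |
|---|---|---|---|---|
| $Fep$ | $w_l\sqrt{N_lN_{l+1}}$ | $H_l/N_l$ | $Cf_lw_l\sqrt{N_{l+1}}\,\Gamma_{l+1}$ | $Fep$ |
| spectral | given | $1$ | $C\nu_l\Gamma_{l+1}$ | $Sep$ |

In the first row, $\Phi=Fep$ follows from
$$\sqrt{N_l}\,\Gamma_l=KH_lw_l\sqrt{N_{l+1}}\,\Gamma_{l+1}. \tag{2}$$
Put $A_l=W_l/M_l$ and $B_l=\Gamma_{l+1}W_l$, so that $\|A_l\|\le1$. Let $\beta=\max\{1,\theta_2^{-1},\dots,\theta_L^{-1}\}$.

Fix $0<\tau\le1/40$. Let $P_l$ be the orthogonal projection onto the span of the left singular vectors of $A_l$ with singular value larger than $\tau$. Let $Q_l=\mathrm{Id}-P_l$.

**The compressed step.** We use the scaled state $z=\Gamma_lt$. For a move at layer $l$, write
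$$b=b_l,\qquad c=c_l(z/\Gamma_l),\qquad x=\Gamma_lc/K,\qquad y=b+(1-\theta_l)c .$$
Then $|x_j|\le|z_j|$ for all $j$, and $A_lx=\theta_lB_lc$. The exact step (1) thus sends $z$ to $B_l(b+c)=A_lx+B_ly$. The *compressed step* is
$$T_l(z)=P_lA_lx+B_ly=B_lb+(\mathrm{Id}-\theta_lQ_l)B_lc. \tag{3}$$

Call layer $l$ *sparse* if $Cf_l\max_j\|B_l^j\|\le a_l$, and *dense* otherwise. On both scales $(1-\theta_l)H_l\le f_l$, so
$$\|y\|_1\le2Cf_l. \tag{4}$$
Dense layers occur only on the spectral scale. For them $f_l\ge 1$, $y=b$ and $a_l=C\sqrt{f_l}M_l\Gamma_{l+1}$. Since $\|b\|\le C\sqrt{f_l}$, we obtain
$$\|B_ly\|\le a_l,\qquad\|Q_lB_ly\|\le\tau a_l\qquad\text{(dense layers).} \tag{5}$$
Hence $\|B_ly\|\le2a_l$ in every layer.

On the spectral scale, $y=b$ and $\|B_lb\|\le a_l$ in every layer. An exact step then increases the norm by at most $a_l$, which proves $\mathcal E\le Sep$.

**Definition 3.** *(Shadow) Let $\rho_l=\tau(2a_l+\Phi/L)$. A shadow of an attack is a sequence with $z_1=0$ and $z_{l+1}=T_l(z_l)+\xi_l$, where $T_l$ uses the move of that attack and $\|\xi_l\|\le4\rho_l$.*

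We have $\sum_l\|\xi_l\|\le12\tau\Phi\le\Phi$. Writing $x_l$ for the vector $x$ at step $l$, we also have
$$\|z_{l+1}\|\le\|A_lx_l\|+2a_l+\|\xi_l\|. \tag{6}$$
Since $\|A_lx_l\|\le\|z_l\|$, it follows that $\|z_l\|\le3\Phi$. This holds even for a sequence defined only up to layer $l$.

The idea of the next lemma is as follows. Compression changes the output only if both the error and the sensitivity of the output have mass on small singular directions. In that case the layer shrinks both, and the total amount of shrinking is limited.

**Lemma 3.** *Every shadow of an attack satisfies $|z_{L+1}-t_{L+1}|\le18\beta\tau\Phi$, where $(t_l)$ is the exact trajectory of the attack.*

*Proof:* **Sensitivities.** Let $\Delta_l=z_l-\Gamma_lt_l$. There is a diagonal matrix $D_l$, with entries in $[0,1]$ and vanishing on $S_l$, such that
$$c_l(z_l/\Gamma_l)-c_l(t_l)=(K/\Gamma_l)D_l\Delta_l.$$
Since $\Delta_1=0$, we take $D_1=0$. By (3),
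$$\Delta_{l+1}=\theta_l^{-1}A_lD_l\Delta_l-Q_lA_lx_l+\xi_l .$$
Define $g_{L+1}=1$, $h_l=A_l^{\top}g_{l+1}$ and $g_l=\theta_l^{-1}D_lh_l$. Then
$$\Delta_{L+1}=\sum_{l=1}^L\langle g_{l+1},\ \xi_l-Q_lA_lx_l\rangle. \tag{7}$$
We claim that, for $1\le l\le L$,
$$\|g_l\|^2\le\beta,\qquad\|x_l\|\big(\|g_l\|^2-\|h_l\|^2\big)\le2a_l. \tag{8}$$
This is clear for $l=1$. It is also clear on the spectral scale, where $\|g_l\|\le\|h_l\|\le\|g_{l+1}\|$.

On the $Fep$ scale, the entries of $A_l$ are at most $(N_lN_{l+1})^{-1/2}$ in absolute value, and $D_l$ has at most $\theta_lN_l$ nonzero entries. Backward induction gives $\|h_l\|_\infty\le N_l^{-1/2}$ and $\|g_l\|_1\le N_l^{1/2}$. Thus $\|D_lh_l\|^2\le\theta_l$. This yields $\|g_l\|^2\le1/\theta_l$ and
$$\|g_l\|^2-\|h_l\|^2\le(\theta_l^{-2}-1)\,\theta_l\le2f_l/H_l .$$
Because $|c_{lj}|\le1$, equation (2) gives $\|x_l\|\le\sqrt{N_l}\,\Gamma_l/K=H_lw_l\sqrt{N_{l+1}}\,\Gamma_{l+1}$. The product of these two bounds is $2a_l/C\le2a_l$, proving (8).

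**A potential.** Let
$$\Psi(x,g)=\tfrac12\|x\|\,\big(2+\beta-\|g\|^2\big).$$
When $\|g\|^2\le\beta$, the coefficient of $\|x\|$ lies in $[1,3\beta/2]$.

Fix $l$, drop its index, and write $g=g_{l+1}$. Let $p$ be the norm of the component of $x$ on the right singular vectors of $A$ with singular value at most $\tau$. Define $q$ likewise for $g$ and the left singular vectors. Since $\|A\|\le1$,
$$|\langle g,QAx\rangle|\le\tau pq,$$
$$(1-\tau^2)p^2\le\|x\|^2-\|Ax\|^2\le2\|x\|\big(\|x\|-\|Ax\|\big),$$
$$(1-\tau^2)q^2\le\|g\|^2-\|A^\top g\|^2.$$
Using $\sqrt{2uv}\le u+v/2$, we get
$$\begin{aligned}\frac{1-\tau^2}{\tau}|\langle g,QAx\rangle|&\le\big(\|x\|-\|Ax\|\big)+\tfrac12\|x\|\big(\|g\|^2-\|A^\top g\|^2\big)\\&\le\Psi(x,A^\top g)-\Psi(Ax,g).\end{aligned} \tag{9}$$

**Summation.** From (8) and $\|x_l\|\le\|z_l\|$,
$$\Psi(x_l,h_l)\le\Psi(x_l,g_l)+a_l\le\Psi(z_l,g_l)+a_l .$$
From (6),
$$\Psi(A_lx_l,g_{l+1})\ge\Psi(z_{l+1},g_{l+1})-\tfrac{3\beta}2\big(2a_l+\|\xi_l\|\big).$$
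Insert both inequalities in (9) and sum over $l$. The potentials telescope, the first is zero and the last is nonnegative. Therefore
$$\sum_l|\langle g_{l+1},Q_lA_lx_l\rangle|\le\frac{\tau}{1-\tau^2}\Big(\Phi+\frac{9\beta}2\Phi\Big)\le6\beta\tau\Phi .$$
The terms $\xi_l$ contribute at most $12\sqrt\beta\,\tau\Phi$ to (7). Adding the two bounds proves the lemma. ∎

### C. Tight Bound on Neuron Failures

Shadows can be chosen from small sets of states. Finding the worst attack then becomes a reachability problem in a layered graph.

**Theorem 2.** *Consider any network and any distribution $(f_l)$ of crashed or Byzantine neurons. Let $\mathcal E$ be $Err$, or $Err(X)$ for a given input $X$. For every $\delta\in(0,1)$, a deterministic algorithm computes a number $Fep_\delta$ such that*
$$\mathcal E\le Fep_\delta\le\min\{Fep,\ \mathcal E+\delta\,Fep\}. \tag{10}$$
*It runs in time $n^{O(1/\delta^2)}$ if $f_l\le N_l/2$ for all $l$, and in time $n^{O(1/\delta^4)}$ in all cases. The constants do not depend on $L$, the widths or the weights.*

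*For $\mathcal E=Err$, the network tolerates $(f_l)$ whenever $Fep_\delta\le\epsilon-\epsilon'$. For $\mathcal E=Err(X)$, the algorithm also returns a failure configuration whose error on $X$ is at least $Fep_\delta-\delta\,Fep$.*

**Theorem 3.** *Let $M_l\ge\|W_l\|$, and suppose that each $W_l$, $1\le l\le L$, has at most $r$ singular values larger than $\delta M_l/41$. Then the conclusions of Theorem 2 hold with $Sep$ in place of $Fep$, in time $n^{O(r+1/\delta^2)}$, for every distribution $(f_l)$.*

*Proof of Theorems 2 and 3:* Use the corresponding scale, and set $\tau=1/\lceil40\beta/\delta\rceil$ and $k=\tau^{-2}$. Let $r_l$ be the rank of $P_l$. On the spectral scale $\tau\ge\delta/41$, so $r_l\le r$. On the $Fep$ scale $A_l$ has Frobenius norm at most $1$, so $r_l\le k$.

**States.** Let $G_l$ be a $(\tau\Phi/L)$-dense subset of the ball of radius $4\Phi$ in the range of $P_l$. Projecting a cubic grid onto the ball gives such a set with $(O(L\sqrt{r_l}/\tau))^{r_l}$ points, or a single point if $r_l=0$.

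Let $Z_1=\{0\}$. If layer $l$ is dense, let $Z_{l+1}=G_l$. If it is sparse, let $Z_{l+1}$ consist of all sums of a point of $G_l$ and an average of $k$ elements of $\{0\}\cup\{\pm2Cf_lB_l^j\}_j$. Every state has norm at most $6\Phi$.

For every move and every $z$ with $\|z\|\le3\Phi$,
$$\mathrm{dist}\big(T_l(z),Z_{l+1}\big)\le\rho_l. \tag{11}$$
Indeed, in a sparse layer, $P_lA_lx$ is within $\tau\Phi/L$ of $G_l$. By (4) and Lemma 2, $B_ly$ is within $2\tau a_l$ of one of the averages. In a dense layer, (5) gives $\|P_lT_l(z)\|\le4\Phi$ and $\|Q_lT_l(z)\|\le\tau a_l$.

**Edges.** For $z\in Z_l$, let $\mathcal T_l(z)$ be the set of values of $T_l(z)$ over all moves. By (3), it has the form required in Lemma 1, with
$$U_j=I_j\cdot(\mathrm{Id}-\theta_lQ_l)B_l^j,\qquad U_j'=J_j\cdot B_l^j.$$
For each $z'\in Z_{l+1}$ we find a move such that
$$\|T_l(z)-z'\|\le\mathrm{dist}\big(z',\mathcal T_l(z)\big)+\tfrac32\rho_l. \tag{12}$$

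In a sparse layer, apply Lemma 1(a) with $R=C\max_j\|B_l^j\|$. The loss is at most $3\tau a_l\le\frac32\rho_l$.

In a dense layer, apply Lemma 1(b) to the segments projected by $P_l$, with $\eta=\rho_l/2$. A correct neuron contributes a vector of norm at most $|z_j|$, and a faulty one a vector of norm at most $a_l$, so we may take $R=6\Phi$. By (5), the projection moves every point of $\mathcal T_l(z)$ by at most $\rho_l/2$. This gives (12).

Draw an edge from $z$ to $z'$, labelled by the move found, if $\|T_l(z)-z'\|\le3\rho_l$. Let $\lambda$ be the largest $|z|$ among the states of $Z_{L+1}$ reachable from $Z_1$.

**Upper bound.** Take an optimal attack. Starting from $z_1=0$, let $z_{l+1}$ be a state of $Z_{l+1}$ closest to $T_l(z_l)$. By induction, using (6) and (11), we have $\|z_l\|\le3\Phi$ and $\|z_{l+1}-T_l(z_l)\|\le\rho_l$. This sequence is a shadow of the attack. By (12), it is also a path in the graph, possibly with different labels. Lemma 3 gives $\mathcal E\le\lambda+18\beta\tau\Phi$.

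**Tightness.** Take a path attaining $\lambda$. Its labels form an attack, and the path is a shadow of that attack. By Lemma 3, the attack causes an error of at least $\lambda-18\beta\tau\Phi$. Return this attack and the number $\min\{\Phi,\lambda+18\beta\tau\Phi\}$. Since $36\beta\tau\le0.9\,\delta$, all the claimed inequalities follow.

**Running time.** We have $\tau^{-r_l}\le n^{O(r_l+k)}$. This is clear if $1/\tau\le n$; otherwise $r_l\le n<1/\tau$, so $r_l\log(1/\tau)\le k$. Hence the graph is built and searched in time $n^{O(k+\max_lr_l)}$.

Polynomially many bits of precision suffice. The ranks $r_l$ are found exactly, by comparing the eigenvalues of the rational matrix $A_lA_l^\top$ with $\tau^2$. States and segments can then be replaced by rational approximations. This is harmless because the edge test only has to accept distances up to $2.5\rho_l$ and reject distances above $4\rho_l$, and the final bound has a margin of $0.1\,\delta\Phi$.

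This proves Theorem 3, where $\beta=1$. It also proves Theorem 2 when $f_l\le N_l/2$ for all $l$, since then $\beta\le2$.

**Layers with a faulty majority.** If every layer has $H_l>\delta f_l/4$, then $\beta\le1+4/\delta$ and $k=O(\delta^{-4})$.

Otherwise, let $l$ be the last layer with $H_l\le\delta f_l/4$. For any attack, resetting $t_l$ to zero changes at most $H_l$ coordinates of $c_l$, each by at most $1$. So it changes $t_{L+1}$ by at most
$$H_lw_l\prod_{i>l}KH_iw_i\le\delta a_l/4\le\delta\,Fep/4.$$
Run the algorithm with accuracy $\delta/2$ on layers $l,\dots,L$ alone, keeping their nominal sums if $\mathcal E=Err(X)$. For this instance $\beta\le1+4/\delta$, because its first layer does not enter the definition of $\beta$. Add $\delta\,Fep/4$ to the answer and take the minimum with $Fep$. Extend the attack arbitrarily to the earlier layers. The total loss is at most $\delta\,Fep$. ∎

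If $M_l$ is at least the Schatten $p$-norm of $W_l$, then $r\le(41/\delta)^p$. Theorem 3 therefore gives polynomial time on the scale of every fixed Schatten norm with $p<\infty$, including the Frobenius norm.

### D. Optimality of the Running Time

The Gap Exponential Time Hypothesis (Gap-ETH) [19], [20] states that, for some constant gap, distinguishing satisfiable 3-CNF formulas from formulas far from satisfiable takes exponential time. Through the linear-size reductions of [21], it has the following standard consequence.

*There are constants $D,\eta,\gamma>0$ such that no algorithm running in time $O(2^{\gamma m})$, given an integer $q$ and a graph $G$ with $m$ vertices and degrees at most $D$, distinguishes $\alpha(G)\ge q$ from $\alpha(G)\le q-\eta m$.* Here $\alpha(G)$ is the independence number.

We encode an independent set in the choice of the crashed neurons, in the spirit of sparse regression codes [22]. A layer of about $2^{m/k}$ neurons suffices, at the price of a signal about $\sqrt k$ times weaker than $Fep$.

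**Theorem 4.** *Assume Gap-ETH, and fix $V$. There is $c_0>0$ such that, for every sufficiently small fixed $\delta>0$, no algorithm running in time $O(n^{c_0/\delta^2})$ estimates $\mathcal E$ within $\delta\,Fep$. This holds for both meanings of $\mathcal E$, even for sigmoid networks with $L=2$, $f_1\le N_1/2$ and $f_2=0$.*

*Proof:* **Linear inequalities.** We use a classical type of reduction to feasible subsystems of linear inequalities [23]. Let $e$ be the number of edges of $G$, and $m'=m+e=O(m)$. Let $\mathcal A$ be the matrix of the $m'$ linear forms $\zeta_i$, one for each vertex $i$, and $-\zeta_i-\zeta_j$, one for each edge $ij$. It has two properties.

1. For every real $\zeta$, at most $e+\alpha(G)$ coordinates of $\mathcal A\zeta$ are positive. Indeed, let $I=\{i:\zeta_i>0\}$ span $e(I)$ edges. The count is at most $e+|I|-e(I)$, and deleting one endpoint of each of these edges leaves an independent set.
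2. If $\zeta$ equals $1$ on an independent set of size $q$ and $-2$ elsewhere, then $e+q$ coordinates of $\mathcal A\zeta$ are at least $1$.

**The network.** Let $k$ be odd and $b=\lceil m/k\rceil$. After adding unused coordinates, view $\zeta$ as a $k\times b$ matrix. For $h$ uniform in $\{\pm1\}^k$, let $Y=\sum_ih_i$ and $\mu=\mathbb E|Y|/k\le1$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{k/3},$$
so $\mu\ge1/\sqrt{3k}$. Choose an integer $T$, depending only on $D$ and $\eta$, such that $2\varphi(-T)m'\le\eta m/2$.

The first layer has one neuron for each pair $(h,u)\in\{\pm1\}^k\times\{\pm1\}^b$. Its nominal sum is $0$, so its nominal output is $1/2$. Its column in $W_1$ is
$$-\frac{4T}{2^k\mu}\;\mathcal A\Big(\frac{3hu^\top-\mu\mathbf 1}{2}\Big),$$
where $\mathbf 1$ is the all-ones matrix. The second layer has $m'$ neurons, with biases that make all nominal sums equal to $-T$. All output weights are $1$. Set $f_1=2^k$ and $f_2=0$. Since $w_1\le16T/(2^k\mu)$,
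$$Fep\le4CTm'/\mu=O(m\sqrt k).$$

**Graphs with $\alpha(G)\le q-\eta m$.** Under any attack, $t_2=\mathcal A\zeta$ for some $\zeta$. Each second-layer output moves by at most $1$, in the direction of its coordinate of $t_2$. Property 1, applied to $\zeta$ and $-\zeta$, gives
$$Err(X)\le Err\le e+q-\eta m.$$

**Graphs with $\alpha(G)\ge q$.** Let $\Sigma\in\{\pm1\}^{k\times b}$ equal $1$ exactly on an independent set of size $q$. For each $h$, crash the neuron $(h,\mathrm{sign}(\Sigma^\top h))$. By symmetry, $\mathbb E[h\,\mathrm{sign}\langle h,\sigma\rangle]=\mu\sigma$ for every column $\sigma$ of $\Sigma$. So the average of $hu^\top$ over the crashed neurons is $\mu\Sigma$.

Each crash is a deviation of $-1/2$, and therefore
$$t_2=2T\,\mathcal A\big((3\Sigma-\mathbf 1)/2\big).$$
By property 2, at least $e+q$ outputs increase by at least $1-2\varphi(-T)$. No output decreases by more than $\varphi(-T)$. Hence
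$$Err\ge Err(X)\ge e+q-\eta m/2.$$

**Conclusion.** For small $\delta$, choose an odd $k=\Theta(1/\delta^2)$ with $k>2/\gamma$ and $\delta\,Fep<\eta m/4$. An estimate within $\delta\,Fep$ then separates the two cases. For this fixed $k$, the size of the network and the time needed to build it are $2^{m/k}m^{O(1)}$. An algorithm running in time $O(n^{\gamma k/2})$ would solve the gap problem in time $2^{\gamma m/2}m^{O(k)}=O(2^{\gamma m})$, a contradiction. ∎

On these networks, the bound $u_{L+1}$ of Theorem 1 is at most $m'$, whatever $k$ is. Under Gap-ETH, the additive term $\delta\,Fep$ in (10) therefore cannot be replaced by $\delta\,u_{L+1}$ in polynomial time, for small fixed $\delta$.

## V. Applications

### A. Using the Whole Over-Provision

The criterion of [1] is silent as soon as $Fep>\epsilon-\epsilon'$. We can handle networks that violate it by any constant factor, up to an arbitrarily small fraction of the margin.

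**Corollary 1.** *Fix $A\ge1$ and $\eta\in(0,1)$. If $Fep\le A(\epsilon-\epsilon')$, one can in polynomial time either certify that the network tolerates $(f_l)$, or certify that $Err>(1-\eta)(\epsilon-\epsilon')$.*

*Proof:* Apply Theorem 2 with $\delta=\eta/A$, and compare $Fep_\delta$ with $\epsilon-\epsilon'$. ∎

### B. Taking the Biases into Account

One may also want $Err^*=\max_XErr(X)$, the worst error over all inputs for the actual biases. Let
$$\Lambda=dw_0\prod_{l=1}^LKN_lw_l.$$
At fixed depth, $\Lambda$ is bounded independently of the widths when $w_l=O(1/N_l)$. This is the scaling of the continuous limit in [3].

**Corollary 2.** *For $\eta>0$, a number between $Err^*$ and $Err^*+\delta\,Fep+\eta$ can be computed by applying Theorem 2 to at most*
$$\min\big\{\lceil\Lambda/\eta\rceil^d,\ (2d+1)^{\lceil4\Lambda^2/\eta^2\rceil}\big\}$$
*inputs. In particular, for fixed $\delta$ and $\eta$ and bounded $\Lambda$, the time is polynomial, even when $d$ is unbounded.*

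*Proof:* Let $\varrho(X,X')=\|W_0(X-X')\|/(dw_0\sqrt{N_1})$. Between $X$ and $X'$, the first-layer outputs change by at most $KN_1dw_0\,\varrho$ in $\ell_1$ norm. So $F_{neu}$, and $F_{fail}$ for each fixed configuration, change by at most $\Lambda\varrho$. It follows that $|Err(X)-Err(X')|\le2\Lambda\varrho$.

It suffices to apply Theorem 2 on a set that is $\eta/(2\Lambda)$-dense for $\varrho$, and to add $\eta$ to the largest answer. The centres of a grid with $\lceil\Lambda/\eta\rceil^d$ cells form such a set.

Alternatively, apply Lemma 2 to $W_0$ with $Y=d$ and $k=\lceil4\Lambda^2/\eta^2\rceil$. Project each average onto the convex set $W_0[0,1]^d$ by quadratic programming, and keep a preimage. Projection does not increase the distance to any point of that set, so these preimages are also dense enough. ∎

Some restriction is necessary here, because optimizing a network over its inputs is already hard [24].

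**Proposition 1.** *For every fixed $\delta<1$, it is NP-hard to compute a number between $Err^*$ and $Err^*+\delta\,Fep$, even for one crash in a two-layer sigmoid network.*

*Proof:* Take a graph $G$ and the matrix $\mathcal A$ of Theorem 4. Let $\zeta_i=3X_i-2$. The first layer computes $\varphi(2T(\mathcal A\zeta)_i-T)$ for $i\le m'$, where $T$ is an integer with $m'\varphi(-T)\le1/4$. By properties 1 and 2, the maximum over $X$ of the sum $\sigma(X)$ of these outputs is within $1/4$ of $e+\alpha(G)$.

The second layer has two copies of $\varphi\big(T'(\sigma(X)-e-q+\frac12)\big)$, with output weights $1$. Take $(f_1,f_2)=(0,1)$, so that $Fep=1$. Then $Err^*\ge\varphi(T'/4)$ if $\alpha(G)\ge q$, and $Err^*\le\varphi(-T'/4)$ otherwise. For a large constant $T'$, these values differ by more than $\delta$. ∎

## VI. Concluding Remarks

Up to any fixed fraction of $Fep$, the worst effect of crashed or Byzantine neurons can be determined in polynomial time at every depth. This holds both on a given input and uniformly over inputs and biases. When at most half of each layer fails, the cost is $n^{\Theta(1/\delta^2)}$, with the lower bound conditional on Gap-ETH.

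The guarantee is additive, so it is informative when the error of interest is not negligible compared with $Fep$ or $Sep$. The constants in the exponent are large, and we do not claim that the algorithm is practical as stated.

Two questions remain open. When nearly all of a layer may fail, our exponent is $O(\delta^{-4})$, against a lower bound of $\Omega(\delta^{-2})$. We have also not treated faulty synapses, whose errors can concentrate on a few neurons and are poorly measured by the Euclidean norm.
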